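# Nearly Tight Query Bounds for High-Precision Quantum Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the query complexity of quantum optimal control depends on the duration $T$. The task is to find, for a $d$-sparse system, a control that is no worse than the zero control and whose gradient has $L_2$ norm at most $\epsilon$. We take $d$ and $1/\epsilon$ to be at most polynomial in $T$, with $d$ above a constant, and ignore arbitrarily small powers of $T$. For a unit energy penalty and $\epsilon\le T^{-5/2}$, we prove that the quantum query complexity is $\sqrt d\,T^{5/2}/\epsilon^2$. At constant precision it lies between $\sqrt d\,T^{25/12}$ and $\sqrt d\,T^{9/4}$, so finding such a control is polynomially harder than estimating a gradient. The lower bound builds the decoder of an error-correcting code into the control landscape. The upper bound uses block coordinate ascent with batched gradient estimation.

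## 1 Introduction

Quantum optimal control (QOC) shapes an external field so that a quantum system ends in a state with a desired property. Li and Wang [21] showed that a quantum computer can find stationary controls at a cost polynomial in the number of qubits, the duration and the inverse precision. For Hamiltonian simulation, the optimal dependence on the duration is linear. We ask what it is for QOC.

The dynamics and the objective function are
$$
i\partial_t|\psi\rangle=(H_0-u(t)\mu)|\psi\rangle,\qquad |\psi(0)\rangle=|\psi_0\rangle,
$$
$$
J(u)=F(u)-\alpha\|u\|_2^2,\qquad F(u)=\langle\psi(T)|O|\psi(T)\rangle ,
$$
where $u\in L_2[0,T]$ is real. The Hermitian matrices $H_0,\mu,O$ are given by the standard sparse-access oracles, and a given unitary prepares $|\psi_0\rangle$. As in [21], we count queries to $H_0$ and $\mu$.

**Problem 1.1.** Suppose that $H_0,\mu,O$ are $d$-sparse with norm at most $1$, and that $2/T\le\alpha\le1$. With probability at least $2/3$, output a classical description of a control $u$ with
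$$\|\nabla J(u)\|_2\le\epsilon\qquad\text{and}\qquad J(u)\ge J(0).$$

This formulation differs from that of [21] in two ways. First, we require $J(u)\ge J(0)$. The analysis of [21] relies on this inequality (see its Lemma 3.8), and every monotone method started at zero satisfies it. Our lower bound uses it too.

Second, we measure the gradient in $L_2[0,T]$, at the output itself. On a mesh of width $\delta\le 1$, the gradient with respect to nodal values is smaller by a factor of about $\sqrt\delta$. The bound $\widetilde O(dLT^2/\epsilon^3)$ of [21] uses the nodal gradient and $L=O(T\delta)$. In our normalization it reads at best $\widetilde O(dT^3/\epsilon^3)$.

**Main Contributions.** We determine the exponents of $T$, $\epsilon$ and $d$ simultaneously at high precision. We also rule out quadratic dependence on $T$ at constant precision.

**Theorem 1.2** (Summarizing Theorems 3.5 and 4.2). *Fix $A\ge1$ and $\gamma>0$. Let $T$ be a sufficiently large integer, $T^{-A}\le\epsilon\le1$, and $d\le T^A$. Put*
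$$N_-=\min\{T,(\sqrt T/\epsilon)^{1/3}\},\qquad N_+=\min\{T,\sqrt T/\epsilon\}.$$

1. *If $\alpha=1$ and $d\ge d_0(A,\gamma)$, every quantum algorithm for Problem 1.1 makes at least $\sqrt{dN_-}\,T^{2-\gamma}/\epsilon^2$ queries.*
2. *For every $2/T\le\alpha\le1$, Problem 1.1 can be solved with $\sqrt{dN_+}\,T^{2+\gamma}/\epsilon^2$ queries.*

| Precision | Li and Wang [21] | Upper bound | Lower bound |
|---|---|---|---|
| $\epsilon\le T^{-5/2}$ | $dT^3/\epsilon^3$ | $\sqrt d\,T^{5/2}/\epsilon^2$ | $\sqrt d\,T^{5/2}/\epsilon^2$ |
| $\epsilon=\Theta(1)$ | $dT^3$ | $\sqrt d\,T^{9/4}$ | $\sqrt d\,T^{25/12}$ |

*Table 1: Queries under the assumptions of Theorem 1.2, omitting factors $T^{\pm\gamma}$.*

One gradient costs about $\sqrt d\,T^2/\epsilon$ queries (Lemma 4.1). The second row therefore separates optimization from gradient estimation. The exact exponents for $\epsilon>T^{-5/2}$ remain open, as does the lower bound without the condition $J(u)\ge J(0)$.

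Lower bounds for gradient estimation do not transfer directly to optimization, because a very noisy gradient is often enough to make progress. We overcome this by making the gradient a codeword whose message cannot be read from a small part of it. Other components of the control run a decoder, and the decoded message tells where a narrow ridge of $J$ continues. The ridge has about $\sqrt T/\epsilon$ stages. At high precision, each stage costs as much as a full gradient.

**Related work.** He et al. [15] extended [21] to open systems using accelerated gradient descent. For one control and bounded generators they state $\widetilde O(T^2/\epsilon^{23/8})$ queries. Their tolerance is also on the nodal gradient, so this is not a bound for Problem 1.1.

The closest lower bounds concern separate parts of the task: simulation [6, 8, 22], estimation of one gradient [13], and the number of gradient queries [28]. Xia and Yuan [27] proved that dimension and precision costs multiply for classical zeroth-order optimization. These results do not give a joint bound for objectives generated by a Schrödinger equation.

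We use several known ideas. They are hidden paths from local search [1, 17], coset codes [24], quadratic penalties for the layers of a network [9], Feynman's clock [12], and parity and search inside a Hamiltonian [6, 22]. The algorithm combines Jordan's method [13, 18], random coordinate updates [10], estimation of gradient differences [11, 26], and a binary tree of such differences [3].

**Notation.** Bold letters denote finite vectors, and $\|\cdot\|$ is the Euclidean or operator norm. We identify $\mathbb C$ with $\mathbb R^2$ when taking gradients and real inner products. Let $\beta=\min\{\gamma,1\}/1000$, and let $B$ be the power of two in $[T^\beta,2T^\beta)$.

Our approximations have a constant order $p$. An error is *negligible* if it can be made smaller than any prescribed inverse power of $T$ by increasing $p$. We fix $p$ last, depending only on $A$ and $\gamma$. Implicit constants may depend on $A,\gamma,p$. Logarithmic factors are $o(B)$.

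## 2 Preliminaries

### 2.1 Derivatives of the objective function

Write $X(t)$ for an operator $X$ in the Heisenberg picture. The Dyson series gives
$$
\nabla F(u)(t)=i\langle\psi_0|[O(T),\mu(t)]|\psi_0\rangle,\qquad
\Big|\frac{d^j}{ds^j}F(u+sv)\Big|\le(2\|v\|_1)^j. \tag{1}
$$
The time derivative of $\nabla F(u)$ is given by the first formula with $\mu$ replaced by $i[H_0,\mu]$. Thus $\nabla F(u)$ is bounded by $2$ and is $4$-Lipschitz in $t$, for every $u$.

### 2.2 Query complexity

For partial Boolean functions, bounded-error quantum query complexity is within absolute constant factors of the general adversary bound $\mathrm{Adv}$. Block composition satisfies $\mathrm{Adv}(f\circ g)\ge\mathrm{Adv}(f)\mathrm{Adv}(g)$ [16, 19, 20]. We use three functions with values $\pm1$, whose bounds follow from [2].

- $\mathrm{PAR}_P$ is the product of $P$ signs. Its adversary bound is $\Omega(P)$.
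- $\mathrm{MAJ}_M$ is the sum of $M$ signs, promised to be $\pm1$. Its adversary bound is $\Omega(M)$.
- $\mathrm{FIND}_D$ takes $2D$ bits with exactly one $1$ and tells which half contains it. Its adversary bound is $\Omega(\sqrt D)$.

### 2.3 Simulation and phase oracles

Low [22] simulates a $d$-sparse Hamiltonian of norm at most $1$ for constant time, to error $\epsilon'$, with $\sqrt d\,(d/\epsilon')^{o(1)}$ queries. Taking the logarithm of this unitary [14, Corollary 71] block-encodes the Hamiltonian with constant normalization. For negligible error this costs $\sqrt d\,T^{o(1)}$ queries.

Now consider a combination of $H_0,\mu,i[H_0,\mu]$ whose coefficients have $L_1$ norm $O(T)$. Suppose they are piecewise linear, with polynomially many pieces and polynomially bounded values and slopes. The rescaled Dyson series [7, 23] simulates it with $\sqrt d\,T^{1+o(1)}$ queries, also when the coefficients are in superposition. We call this *one simulation*.

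If $\Phi$ is the resulting expectation of $O$, the phase $e^{i\lambda\Phi}$ can be applied to negligible error with $\widetilde O(1+|\lambda|)$ simulations [13, Theorem 14].

## 3 Hard instances and complexity analysis

We define a hard oracle problem, encode it in a landscape, and realize that landscape as a QOC objective. Throughout this section $\alpha=1$.

### 3.1 A chain of encoded addresses

For large even $b$, the Gilbert–Varshamov bound gives a linear code of length $b$, dimension $b/2$ and distance greater than $b/10$. Let $C_+\subset\{\pm1\}^b$ be its dual. The binary entropy of $1/10$ is less than $1/2$, so some coset $C_-$ has Hamming distance greater than $b/10$ from $C_+$.

Define $f=\pm1$ on $C_\pm$. Every polynomial of degree at most $b/10$ has the same mean on both sets. The polynomial method [4] gives $\mathrm{Adv}(f)\ge cb$ for an absolute constant $0<c<1$. Fix $b$ so large that
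$$2^{9\ell}\le B\quad\text{and}\quad c^{-\ell}\le B\qquad\text{whenever } b^\ell\le T. \tag{2}$$
Let $f^{\circ\ell}$ be the $\ell$-fold composition, and put
$$h=f^{\circ\ell}\circ\mathrm{MAJ}_M\circ\mathrm{PAR}_P\circ\mathrm{FIND}_D .$$

Choose a constant $k$ with $B^k\ge T^{20A}$, and set $m=k\log_2B$. A *table* has one record for each address in $\{\pm1\}^m$. A record holds a tag and $m$ valid inputs of $h$. A query returns a tag or one input bit.

A *chain* is a table with distinct addresses $\mathbf a_0,\dots,\mathbf a_K$, where $\mathbf a_0$ is public. The record at $\mathbf a_j$ has tag $j$. For $j<K$, its $m$ inputs evaluate under $h$ to the entries of $\mathbf a_{j+1}$. All other tags are blank, and all other inputs have a fixed default value.

**Lemma 3.1.** *Finding $\mathbf a_K$ with probability $2/3$ on every chain takes $\Omega(\min\{K\,\mathrm{Adv}(h),\sqrt{2^m/K}\})$ queries.*

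*Proof.* Each of the four functions defining $h$ has a group of symmetries that is transitive on its domain, with each symmetry preserving or reversing the value. For $f$, multiply by an element of $C_+\cup C_-$. For the others, use permutations and sign changes. In a composition, a sign change is carried out by a value-reversing symmetry of the corresponding block. At the bottom this is a permutation. Hence a random permutation of positions turns any valid input $X$ into a uniform input of value $h(X)$, or of value $-h(X)$, as we choose.

Given $X_1,\dots,X_K$, choose distinct random addresses $\mathbf a_j^{\pm}$ with $\mathbf a_0^+=\mathbf a_0$. Give $\mathbf a_j^\sigma$ the tag $j$. For $j<K$, store there independent uniform encodings of the entries of $\mathbf a_{j+1}^{\sigma h(X_{j+1})}$. Each such entry is a known constant or $\pm h(X_{j+1})$. So a table query costs $O(1)$ queries to the $X_j$.

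This table contains two disjoint chains. Condition on the chain starting at $\mathbf a_0$, including its contents. The addresses of the other chain are still uniformly random. By the hybrid argument [5], deleting it changes the final state of a $Q$-query algorithm by $O(Q\sqrt{K/2^m})$ in expectation.

If this is below a small constant, the algorithm outputs $\mathbf a_K^{\sigma}$ with $\sigma=\prod_jh(X_j)$ with probability at least $0.6$. It therefore computes $\mathrm{PAR}_K\circ h$. ∎

### 3.2 A quartic decoder

We construct a polynomial whose approximate stationary points evaluate $f^{\circ\ell}$. Its degree must not grow with $b$, because the degree will determine the threshold on $\epsilon$. For $w\in\mathbb C$ and $\xi\in\mathbb R$, define
$$\sigma(\xi)=\frac1{1+i\xi},\qquad e(w,\xi)=|w(1+i\xi)-1|^2 .$$
The quartic $e$ vanishes exactly when $w=\sigma(\xi)$.

There are finitely many real numbers $c_r$ and real linear forms $L_r$ such that $\Phi(\mathbf z)=\sum_rc_r\operatorname{Re}\sigma(L_r(1,\mathbf z))$ satisfies
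$$\Phi=\pm1\text{ on }C_\pm,\qquad |\partial_j\Phi|\le11/b\ \text{ on }[-1,1]^b. \tag{3}$$
To see this, start with $\max\{-1,1-\frac{10}b\operatorname{dist}_{\ell_1}(\mathbf z,C_+)\}$. It has the required values and partial derivatives at most $10/b$. Mollify it and approximate the result. Sums of the stated form are dense in $C^1$ on compact sets, since $\operatorname{Re}\sigma$ is smooth and not a polynomial [25, Theorem 4.1]. By density they also interpolate arbitrary data on $C_+\cup C_-$, so an arbitrarily small correction restores the exact values.

Take $m$ complete $b$-ary trees of depth $\ell$. Each node $\nu$ has a vector of variables $\mathbf t_\nu$, an energy $E_\nu$, and a linear output $o_\nu$.

- A leaf has one real variable $t$ and an input $v_\nu\in[-1,1]$. Set $E_\nu=t^2-2v_\nu t$ and $o_\nu=t$.
- An internal node has a real variable $z_0$ and complex variables $w_j,w_r'$. Let $o_1,\dots,o_b$ be the outputs of its children, and put $z_j=-2\operatorname{Im}w_j$. Set
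$$E_\nu=(z_0-1)^2+\sum_{j=1}^be(w_j,o_j)+\sum_re(w'_r,L_r(z_0,\mathbf z)),\qquad o_\nu=\sum_rc_r\operatorname{Re}w'_r .$$

Write $|\nu|$ for the depth, and collect the variables $b^{-|\nu|/2}\mathbf t_\nu$ into $\mathbf y\in\mathbb R^N$. Then $N=\Theta(mb^\ell)$. Define
$$E_{\mathbf v}(\mathbf y)=\sum_\nu b^{-|\nu|}E_\nu .$$

**Lemma 3.2.** *For all $\mathbf y$ and all inputs in $[-1,1]$,*
$$E_{\mathbf v}(\mathbf y)\ge\tfrac12\|\mathbf y\|^2-O(m\ell),\qquad\langle\mathbf y,\nabla E_{\mathbf v}(\mathbf y)\rangle\ge\|\mathbf y\|^2-O(m\ell). \tag{4}$$
*If the leaves of a tree carry a valid input of $f^{\circ\ell}$ with value $a$, then*
$$\min\{1,|o_{\rm root}-a|\}=O(2^{9\ell}\|\nabla E_{\mathbf v}(\mathbf y)\|). \tag{5}$$

The proof is in Appendix A. The base $2^9$ in (5) does not depend on $b$, so by (2) the loss is only a factor $B$.

### 3.3 The objective function

Set $\theta=B^{12}\epsilon/\sqrt T$. Take $\ell$ as large as possible subject to
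$$N\le\min\{T/B^6,\theta^{-1/3}\}. \tag{6}$$
Then $N=\Omega(N_-/B^6)$ and $N\ge T^{1/7}$. Let
$$K=\lceil1/(B\theta)\rceil,\quad M=\Theta\big(1/(\theta\sqrt{mN})\big)\text{ odd},\quad P=\Theta(T),\quad D=\Theta(d), \tag{7}$$
with sufficiently small constants in $P$ and $D$.

Split an address into $k$ groups of $\log_2B$ signs, and send each group $(a_r)$ to $\sum_{r\ge1}2^{r+1}a_r$. This places the addresses in $\mathbb R^k$ at mutual distance at least $8$. Their norms are at most $R-2$ for some $R=\Theta(B)$. Applying the same linear map to the $m$ root outputs defines $\mathrm{out}(\mathbf y)\in\mathbb R^k$. The linear map $\mathrm{out}$ has norm $O(B)$.

Fix three smooth functions with values in $[0,1]$:

- $\chi$ is even, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$, and zero beyond $2$.
- $\rho$ rises from $0$ to $1$ on $[0.1,0.3]$, equals $1$ on $[0.3,0.4]$, falls to $0$ on $[0.4,0.6]$, and is zero elsewhere.
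- $\lambda$ vanishes near $0$ and $1$, and equals $1$ on $[0.4,0.6]$.

Let $\mathbf x=(\zeta,\mathbf Z^0,\mathbf Z^1)\in\mathbb C\times\mathbb R^k\times\mathbb R^k$. For $0\le j\le K$, write $\mathbf Z=\mathbf Z^{j\bmod2}$ and let $\mathbf Y$ be the other register. *Stage $j$* consists of the points with $\zeta=|\zeta|e^{i\pi(j+s)}$, $s\in[0,1]$, $1\le|\zeta|\le5$ and $\|\mathbf Z-\mathbf a_j\|\le2$. On it define
$$
W=\chi(|\zeta|-3)\,\chi(\|\mathbf Z-\mathbf a_j\|)\Big[\rho(s)\chi(\|\mathbf Y\|/R)+(1-\rho(s))\chi(\|\mathbf Y-\mathbf a_{j\mp1}\|)\Big],
$$
$$
S=1+\frac{j+s}K-\theta E_{\lambda(s)\mathbf v_j}(\mathbf y)+\theta B^{-6}\lambda(s)\big(2\langle\mathbf Y,\mathrm{out}(\mathbf y)\rangle-\|\mathbf Y\|^2\big).
$$
Here we use $\mathbf a_{j-1}$ for $s\le0.35$ and $\mathbf a_{j+1}$ afterwards. Terms involving $\mathbf a_{-1}$ or $\mathbf a_{K+1}$ are zero. The vector $\mathbf v_j$ lists the values of the majority gates in record $\mathbf a_j$.

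Outside the stages set $W=0$. Stages of equal parity are disjoint, and the formulas for consecutive stages agree near their common boundary. Thus $W$ and $WS$ are smooth. In each stage, the ridge $W$ releases $\mathbf Y$ from the previous address and then narrows around the next one. The small tilt $S$ guides $\mathbf Y$ there.

We read $\mathbf x$ and $\mathbf y$ from the control. Divide $[0,T/4]$ into $2k+2$ equal slots and $[T/4,T/2]$ into $N$ equal slots. Let $\phi_l$ be a rescaled copy of a fixed smooth bump in slot $l$, with $\|\phi_l\|_2=1$. Put
$$(\mathbf x-\mathbf x_0,\mathbf y)=\Gamma\,(\langle\phi_l,u\rangle)_l,\qquad\Gamma=\sqrt T/B^2 .$$
Here $\mathbf x_0$ is the point of stage $0$ with $s=0.35$, $|\zeta|=3$, $\mathbf Z=\mathbf a_0$ and $\mathbf Y=0$. Define
$$\Pi=\frac{\|\mathbf x-\mathbf x_0\|^2+\|\mathbf y\|^2}{\Gamma^2},\qquad\Omega=1-\big(1-e^{-2\|\mathbf y\|^2/N}\big)^p,\qquad\Lambda=\chi\Big(\frac{\|\mathbf x\|}{4R}\Big),$$
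$$F_*(u)=\Omega\cdot(B^{-2}WS+\Lambda\Pi). \tag{8}$$
The last term cancels the energy penalty near the ridge.

**Lemma 3.3.** *For $d\ge d_0(A,\gamma)$, every chain defines an instance of Problem 1.1 such that $F-F_*$ and its gradient are negligible on $\|u\|_2\le1$. Only $H_0$ depends on the chain, and each query to it can be answered with $O(1)$ table queries.*

The proof is postponed to Appendix B.

**Lemma 3.4.** *For this instance, every solution $u$ of Problem 1.1 has $\mathbf x$ in stage $K$.*

*Proof.* We have $B^2J(0)=1-o(1)$, so $J(u)\ge J(0)$ implies $\|u\|_2\le1$. Let $u^\perp$ be the part of $u$ orthogonal to all $\phi_l$. Up to negligible error in value and gradient,
$$J(u)=B^{-2}\Omega WS-(1-\Omega\Lambda)\Pi-\|u^\perp\|_2^2 .$$
Hence $\Omega WS\ge1/2$, and $\Lambda=1$ near $\mathbf x$. The first inequality in (4) gives $S\le3$. Therefore $\Omega W\ge1/6$ and $S\ge1/2$. Stationarity bounds the gradient of $B^2J$ in $(\mathbf x,\mathbf y)$ by $B^2\epsilon/\Gamma=B^{-8}\theta$.

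In the direction $-\mathbf y$, the factor $\Omega$ does not decrease and $(1-\Omega)\Pi$ does not increase. It follows that $\langle\mathbf y,\nabla E\rangle\le O(B^{-4})\|\mathbf y\|$. By (4), $\|\mathbf y\|^2=O(m\ell)$. Since $N\ge T^{1/7}$, both $1-\Omega$ and $\nabla\Omega$ are negligible. So every direction $\mathbf V$ satisfies
$$\partial_{\mathbf V}W\ge0\quad\Longrightarrow\quad\partial_{\mathbf V}S\le O(B^{-8}\theta)\|\mathbf V\|. \tag{9}$$

Suppose that $\mathbf x$ lies in a stage $j<K$. We have $\partial_sS\ge1/K-O(\theta m\ell)\ge\theta$, so (9) forces $\partial_sW<0$. This happens only if $s\in[0.4,0.6]$ and $\|\mathbf Y-\mathbf a_{j+1}\|>1$. In particular $\lambda(s)=1$.

Applying (9) to all directions in $\mathbf y$ gives $\|\nabla E_{\mathbf v_j}(\mathbf y)\|=O(B^{-4})$. By (2) and (5),
$$\|\mathrm{out}(\mathbf y)-\mathbf a_{j+1}\|=O(B^{-2}).$$

Finally, move $\mathbf Y$ in the direction $\mathbf V=\mathbf a_{j+1}-\mathbf Y$. Neither cutoff in the bracket defining $W$ decreases, since $\|\mathbf a_{j+1}\|\le R$. But
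$$\partial_{\mathbf V}S=2\theta B^{-6}\langle\mathrm{out}(\mathbf y)-\mathbf Y,\mathbf V\rangle\ge\theta B^{-6}\|\mathbf V\|.$$
This contradicts (9). ∎

### 3.4 Proof of the main theorem

**Theorem 3.5.** *Under the assumptions of Theorem 1.2, with $\alpha=1$ and $d\ge d_0(A,\gamma)$, Problem 1.1 requires $\sqrt{dN_-}\,T^{2-\gamma}/\epsilon^2$ queries. This holds even if $\mu$, $O$ and $|\psi_0\rangle$ are known.*

*Proof.* By Lemma 3.4, a solution determines $\mathbf a_K$ by rounding $\mathbf Z^{K\bmod2}$. By Lemma 3.3, the bound of Lemma 3.1 therefore applies. The term $\sqrt{2^m/K}\ge T^{9A}$ exceeds the claimed bound. For the other term, (2), (6) and (7) give, up to constant factors,
$$
K\,\mathrm{Adv}(h)\gtrsim K(cb)^\ell MP\sqrt D
\gtrsim\frac1{B\theta}\cdot\frac N{mB}\cdot\frac{T\sqrt d}{\theta\sqrt{mN}}
\gtrsim B^{-30}\,\frac{\sqrt{dN_-}\,T^2}{\epsilon^2}.
$$
Since $B^{30}=o(T^\gamma)$, the theorem follows. ∎

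## 4 Quantum algorithm with batched gradient estimation

Divide $[0,T]$ into $T$ unit *cells*. We update one random cell at a time, and estimate gradients in advance for the cells that will be needed. The next lemma is proved in Appendix C.

**Lemma 4.1.** *Let $u,u'$ be piecewise constant on a uniform mesh of polynomial size, with $L_1$ norms at most $T$. Let $1/\mathrm{poly}(T)\le\tau\le1$ and $n\le T$. On any set of at most $n$ cells, $\nabla F(u)-\nabla F(u')$ can be estimated to uniform error $\tau$, with negligible failure probability, using*
$$\widetilde O\big(1+B^2\sqrt n\,\min\{1,\|u-u'\|_1\}/\tau\big)$$
*simulations. The estimates are piecewise constant on a dyadic mesh of width $\Theta(\tau)$.*

*Up to negligible total variation distance, the estimates on different cells are independent. The law of each depends only on that cell and on $u,u',n,\tau$. The same statements hold for $\nabla F(u)$ alone, with the minimum replaced by $1$.*

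**Algorithm 1.** Set $\eta=\epsilon/\sqrt T$, $\tau_0=\eta/100$ and $j_{\max}=\lceil1000/\eta^2\rceil$. Use Lemma 4.1 with $\tau=\tau_0/(2+\log_2j_{\max})$.

1. Draw independent uniform cells $I_0,\dots,I_{2j_{\max}}$. Set $u_0=0$ and estimate $\nabla F(0)$ on all cells.
2. For $j=0,\dots,j_{\max}-1$:
   - If $j>0$, let $n(j)$ be the largest power of two dividing $j$. Estimate $\nabla F(u_j)-\nabla F(u_{j-n(j)})$ on $I_j,\dots,I_{j+n(j)-1}$, with $n=\min\{n(j),T\}$.
   - On $I_j$, add the estimates stored at $j,\ j-n(j),\ \dots,\ 0$, where each index is obtained by deleting the lowest binary one. Subtract $2\alpha u_j$. Call the result $\hat g_j$, extended by zero outside $I_j$.
   - If $\|\hat g_j\|_2\ge4\tau_0$, set $u_{j+1}=u_j+\hat g_j/6$. Otherwise set $u_{j+1}=u_j$.
3. Output $u_j$ for a uniformly random $j<j_{\max}$.

**Theorem 4.2.** *Under the assumptions of Theorem 1.2, for every $2/T\le\alpha\le1$, Algorithm 1 solves Problem 1.1 with at most $\sqrt{dN_+}\,T^{2+\gamma}/\epsilon^2$ queries. We abort if this budget is exceeded.*

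*Proof.* By Lemma 4.1, we may couple the algorithm, with negligible error, to an ideal process. That process draws each estimate on all cells, independently of the future schedule, and replaces failed estimates by accurate ones. In it, $I_j$ is independent of $u_j$.

Let $g_j$ be the restriction of $\nabla J(u_j)$ to $I_j$. Every index $j'>0$ used for $\hat g_j$ satisfies $j'\le j<j'+n(j')$, so its estimate covers $I_j$. The sum telescopes, giving $\|\hat g_j-g_j\|_2\le\tau_0$.

By (1), the Hessian of $J$ restricted to a cell has norm at most $4+2\alpha\le6$. An update therefore gains at least
$$\frac{\|g_j\|_2^2-\tau_0^2}{12}\ge\frac{\|\hat g_j\|_2^2}{24}.$$
Thus $J$ never decreases, and the total gain is at most $2$. This gives $\|u_j\|_1\le\sqrt{2T/\alpha}\le T$. By Cauchy–Schwarz it also gives
$$\sum_j\|u_{j+1}-u_j\|_1=O(1/\eta). \tag{10}$$

A skipped update has $\|g_j\|_2\le5\tau_0$. Hence $\sum_j\|g_j\|_2^2\le24+25\tau_0^2j_{\max}$. By the independence of $I_j$ and $u_j$, the output satisfies
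$$\mathbb E\|\nabla J\|_2^2\le T(24/j_{\max}+25\tau_0^2)\le0.03\,\epsilon^2 .$$
Markov's inequality proves correctness.

For a fixed power of two $n$, the index intervals $(j-n,j]$ with $n(j)=n$ are disjoint. By (10), their estimates together use
$$\widetilde O\Big(\eta^{-2}+\frac{B^2\sqrt{\min\{n,T\}}}\eta\min\Big\{\frac1\eta,\frac1{n\eta^2}\Big\}\Big)=\widetilde O\big(B^2\sqrt{N_+}/\eta^2\big)$$
simulations. There are $O(\log T)$ values of $n$. The initial estimate uses $\widetilde O(B^2\sqrt T/\eta)\le\widetilde O(B^2/\eta^2)$ simulations. Multiplying by $\sqrt d\,T^{1+o(1)}$ queries per simulation proves the theorem. ∎

## A The proof of Lemma 3.2

We have
$$e(w,\xi)=(1+\xi^2)|w-\sigma(\xi)|^2=|w|^2-2\operatorname{Re}w+1+\xi^2|w|^2+2\xi\operatorname{Im}w .$$
Since $|\sigma|\le1$, this is at least $|w|^2/2-1$. In the decoder every argument $\xi$ is a homogeneous linear form. The radial derivative of $e$ is therefore
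$$2|w|^2-2\operatorname{Re}w+4\xi^2|w|^2+4\xi\operatorname{Im}w\ge|w|^2-2 .$$
The terms $t^2-2vt$ and $(z_0-1)^2$ obey the same two bounds, up to the additive constants. The node weights sum to $m(\ell+1)$, which proves (4).

For (5), let $q_\nu=b\,\partial E_{\text{parent}}/\partial o_\nu$, with $q_{\rm root}=0$. Put $\mathbf G_\nu=\nabla_{\mathbf t_\nu}E_\nu+q_\nu\nabla_{\mathbf t_\nu}o_\nu$. Then
$$\|\nabla E_{\mathbf v}\|^2=\sum_\nu b^{-|\nu|}\|\mathbf G_\nu\|^2 .$$
So the mean of $\|\mathbf G_\nu\|$ over any level of one tree is at most $G:=\|\nabla E_{\mathbf v}\|$.

For a single term $e$, write $\kappa=-\nabla_we$. Direct differentiation gives, for all real $\xi$,
$$|w-\sigma(\xi)|\le|\kappa|,\qquad|\partial_\xi e-\langle\kappa,\sigma'(\xi)\rangle|\le|\kappa|^2 . \tag{11}$$

Consider an internal node with $|q|,\|\mathbf G\|<c_b$, where $c_b$ is a sufficiently small constant. For $w'_r$ we have $\kappa=qc_r+O(\|\mathbf G\|)$. By (11), the corresponding derivative is
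$$\partial_\xi e=qc_r\operatorname{Re}\sigma'(L_r(z_0,\mathbf z))+O(\|\mathbf G\|+q^2).$$
The components of $\mathbf G$ for $z_0$ and $w_j$ now show that $z_0-1$ and $w_j-\sigma(o_j)$ are $O(|q|+\|\mathbf G\|)$.

Set $z_j^*=2o_j/(1+o_j^2)\in[-1,1]$. The derivatives of $\sigma$ are bounded, so uniformly in the children's outputs,
$$|o_\nu-\Phi(\mathbf z^*)|=O(|q|+\|\mathbf G\|). \tag{12}$$
The same substitution shows that, for $w_j$,
$$|\kappa|\le2|q|\,|\partial_j\Phi(\mathbf z^*)|+O(\|\mathbf G\|+q^2).$$
Using (3), (11) and $|\sigma'|\le1$, we obtain
$$|q_{\rm child}|\le22|q|+O(\|\mathbf G\|+q^2)\le23|q|+O(\|\mathbf G\|). \tag{13}$$

Let $a_\nu$ be the correct Boolean value at $\nu$. Define $\hat q_\nu=\min\{c_b,|q_\nu|\}$ and $\Delta_\nu=\min\{1,|o_\nu-a_\nu|\}$. For a child $j$ we have $|z_j^*-a_j|\le2\Delta_j$. Thus (3), (12) and (13) give
$$\hat q_{\rm child}\le23\hat q_\nu+O(\|\mathbf G_\nu\|),\qquad\Delta_\nu\le\frac{22}b\sum_{\text{children }j}\Delta_j+O(\hat q_\nu+\|\mathbf G_\nu\|).$$
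Because of the truncations, these also hold when $|q_\nu|\ge c_b$ or $\|\mathbf G_\nu\|\ge c_b$. At a leaf, $\mathbf G_\nu=2(t-v_\nu)+q_\nu$, so $\Delta_\nu=O(\hat q_\nu+\|\mathbf G_\nu\|)$.

Averaging the first inequality down the tree, the mean of $\hat q$ at depth $l$ is $O(23^lG)$. Averaging the second up the tree gives
$$\Delta_{\rm root}=O\Big(\sum_{l\le\ell}(22\cdot23)^lG\Big)=O(2^{9\ell}G).\qquad∎$$

## B The proof of Lemma 3.3

We first express $F_*$ as the bias of a circuit acting on registers whose phases are linear in $u$. We then generate these phases and run the circuit with a time-independent $H_0$.

Assume $\|u\|_2\le2$ and put $\boldsymbol\vartheta=\mathbf y/\sqrt N$. Then $\|\mathbf x\|,\|\boldsymbol\vartheta\|\le\sqrt T$. Let $L=\Theta(T)$ be a power of two. A *step* is a $2$-sparse unitary. Permutations and multiplexed one-qubit gates are steps, so any known state on $O(\log T)$ qubits can be prepared in $O(\log T)$ steps.

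### B.1 Smooth functions of $\mathbf x$

Fix a nonzero function $\kappa$ whose Fourier transform $\hat\kappa$ is smooth and supported in $(-1,1)$. For each coordinate $x$ of $\mathbf x$, use a register with labels $\omega\in\frac{2\pi}L\mathbb Z\cap[-\pi B,\pi B)$. Its amplitudes are proportional to $\hat\kappa(\omega/B)e^{i\omega x}$.

Apply the discrete Fourier transform. By Poisson summation, the amplitude at $\hat x\in B^{-1}\mathbb Z\cap[-L/2,L/2)$ is proportional to $\kappa(B(x-\hat x))$, up to negligible error. Poisson summation also shows that $\sum_{n\in\mathbb Z}(z-n)^j|\kappa(z-n)|^2$ does not depend on $z$. So the moments of $B(\hat x-x)$ are known constants, up to negligible error.

Let $\varphi$ have $O(1)$ derivatives of every fixed order, including order zero. Taylor's theorem gives
$$\mathbb E\varphi(\hat{\mathbf x})=(1+\mathcal D)\varphi(\mathbf x)+O(B^{-p}),$$
where $\mathcal D$ is a fixed polynomial in $B^{-1}\nabla$ without constant term. Put $\varphi^\sharp=\sum_{l<p}(-\mathcal D)^l\varphi$. The diagonal operator $\varphi^\sharp(\hat{\mathbf x})$ has norm $O(1)$, and its expectation is $\varphi(\mathbf x)$ up to negligible error. It is block-encoded in one step, and each entry depends only on $\varphi$ near $\hat{\mathbf x}$.

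### B.2 Quartics in $\boldsymbol\vartheta$

For each coordinate $\vartheta$, use a register with labels $g\in L^{-1}\mathbb Z\cap[-B,B]$. Let $|\mathsf 0\rangle$ and $|\mathsf 1\rangle$ have amplitudes proportional to $e^{-g^2/4}$ and $ig\,e^{-g^2/4}$. These states are orthogonal. A state preparation and a Householder reflection map them to basis states in $O(\log T)$ steps.

By Poisson summation, $e^{ig\vartheta}|\mathsf 0\rangle$ has components $e^{-\vartheta^2/2}$ and $\vartheta e^{-\vartheta^2/2}$ along them, up to negligible error. Across all $N$ coordinates, the part with at most one $\mathsf 1$ and otherwise $\mathsf 0$ is therefore
$$e^{-\|\boldsymbol\vartheta\|^2/2}(1,\boldsymbol\vartheta)\in\mathbb C^{N+1}.$$
We use $2p$ copies of these $N$ registers.

Call a polynomial $\mathcal P(\boldsymbol\vartheta)$ of degree at most four *admissible* if:

- its coefficients are $O(1)$;
- each variable occurs in $O(1)$ monomials;
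- its linear part has Euclidean norm $O(1)$.

Write $\mathcal P$ as a quadratic form in $(1,\boldsymbol\vartheta)^{\otimes2}$. Split each monomial of degree at least two into two nonconstant factors of degree at most two. These monomials give an $O(1)$-sparse matrix with $O(1)$ entries, which is a sum of $O(1)$ one-sparse matrices. The affine part gives a rank-one matrix of norm $O(1)$. Both have block-encodings with constant normalization in $O(\log T)$ steps.

Apply this matrix to two copies, and project $2l-2$ further copies onto the all-$\mathsf 0$ state. For $1\le l\le p$, the expectation is $e^{-2l\|\boldsymbol\vartheta\|^2}\mathcal P(\boldsymbol\vartheta)$. Expanding $\Omega$ binomially, a linear combination gives $\Omega\,\mathcal P(\boldsymbol\vartheta)$.

### B.3 The circuit

Apart from the term containing $\mathbf v_j$, the function $B^2F_*$ is a sum of $O(1)$ products $\varphi(\mathbf x)\,\Omega\,\mathcal P(\boldsymbol\vartheta)$. Each $\varphi$ is as in B.1 and each $\mathcal P$ is admissible. Indeed, (6) gives the following bounds.

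- A monomial of degree $r\in\{2,3,4\}$ in $E_{\mathbf 0}(\mathbf y)$ has coefficient $O(N^{r/2-1})$. In $\theta E_{\mathbf 0}(\sqrt N\boldsymbol\vartheta)$ its coefficient is $O(\theta N^{r-1})=O(1)$. The affine part has norm $O(\theta\sqrt N\,m\ell)=O(1)$.
- The penalty term $B^2\|\mathbf y\|^2/\Gamma^2$ equals $(B^6N/T)\|\boldsymbol\vartheta\|^2$.
- The term $\theta B^{-6}\langle\mathbf Y,\mathrm{out}(\mathbf y)\rangle$ is a sum of $k$ products of $Y_r/B$ with a linear form in $\boldsymbol\vartheta$ of norm $O(\theta\sqrt N)$.
- The remaining terms have $\mathcal P=1$.

Each $\varphi$ is determined near $\hat{\mathbf x}$ by the tags of the addresses nearest to $\hat{\mathbf Z}^0$ and $\hat{\mathbf Z}^1$.

In stage $j$, the term containing $\mathbf v_j$ is
$$W\lambda(s)\cdot2\theta M\sqrt{mN}\cdot\Omega\cdot\frac1{\sqrt{mb^\ell}}\sum_{\text{leaves }\nu}\frac{v_{j,\nu}}M\,\vartheta_\nu .$$
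By (7), $2\theta M\sqrt{mN}=O(1)$. The restrictions of $W\lambda$ to different stages are smooth and have disjoint supports. On these supports, rounding $\hat{\mathbf x}$ gives the address $\mathbf a_j$.

It remains to block-encode $\operatorname{diag}(v_{j,\nu}/M)$, controlled on this address. Prepare a uniform superposition over the $M$ inputs of the majority gate. Apply the $P$ signs of the selected parity, and undo the preparation. One sign, with $\mathrm{FIND}_D$ input $(z_l)$, is applied to an ancilla in state $|0\rangle$ by the two partial isometries
$$\sum_{l=1}^{2D}z_l|l\rangle\langle0|\qquad\text{and}\qquad\sum_{l=1}^{2D}\pm z_l|0\rangle\langle l| . \tag{14}$$
The sign $\pm$ records which half contains $l$.

A linear combination of these block-encodings, inside a Hadamard test, has bias $B^2F_*/C$ up to negligible error, for a known constant $C$. The circuit has $2P$ operations of type (14) and $O(N\log T)=o(T)$ other steps. The possible nonzero positions of each operation do not depend on the table. Each entry depends on $O(1)$ table symbols.

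### B.4 The Hamiltonian

Choose reals $c_1,\dots,c_p$ with $\sum_j|c_j|\le1/2$ such that
$$\sum_jjc_j=c_0>0,\qquad\sum_jj^lc_j=0\quad(l=3,5,\dots,2p-1).$$
This Vandermonde system is solvable with $c_0=\Theta(1)$. We scale it so that $c_0T$ is an integer.

Add a clock with sites $|r|\le2T$. Place the circuit operations, in order, on links $U_r$ with $c_0T/2<r<c_0T$, more than $p$ sites apart. They fit if the constant in $P$ is small. All other links are the identity. Put
$$\mathsf S=\sum_r|r+1\rangle\langle r|\otimes U_r,\qquad H_0=\frac i2\sum_{j=1}^pc_j(\mathsf S^j-\mathsf S^{\dagger j}),\qquad\mu=\sum_r|r\rangle\langle r|\otimes V(r/c_0).$$
The operator $V$ is diagonal in the labels:
$$V(t)=\Gamma\sum_{\text{long slots }l}\omega_l\phi_l(t)+\frac\Gamma{\sqrt N}\sum_{\text{short slots }l}\ \sum_{a=1}^{2p}g_{a,l}\,\phi_l(t).$$

Then $\|H_0\|\le1/2$ and $\|\mu\|=O(1/B)$. The sparsity is $O(D)$, which is at most $d$ when the constant in $D$ is small. To make the location oracle independent of the table, replace vanishing entries at possible nonzero positions by $T^{-p}$. This changes $F$ negligibly, so we ignore it below.

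Start the label registers in their states for $u=0$, with all ancillas zero, and call this state $|\Xi\rangle$. Start the clock in the normalized packet $\chi_B(r)\propto\chi(r/B)$.

Every link is a contraction that maps the reachable subspace at its site isometrically onto the next. Its adjoint therefore maps it back. Identifying these subspaces turns $\mathsf S$ into the plain shift. It leaves $\mu$ unchanged, since $V$ is supported in $[0,T/2]$.

Consider
$$\psi(t,r)=\chi_B(r-c_0t)\,e^{i\Theta(t,r)}|\Xi\rangle,\qquad\Theta(t,r)=\int_0^tu(s)V(s-t+r/c_0)\,ds .$$
It solves the Schrödinger equation exactly when $H_0$ is replaced by $-ic_0\partial_r$. We bound the error of this replacement.

Let $\Delta=T/N\ge B^6$, and fix $t,r$ and $j\ge1$. The long slots contribute $O(T^{1/2-j})$ to $\partial_r^j\Theta$. The short slots contribute a linear form in the labels $g_{a,l}$. The slots are disjoint, so by Cauchy–Schwarz its coefficient vector has norm $O(\Delta^{1/2-j})$.

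In the state $|\Xi\rangle$, these labels are independent, symmetric, and have bounded moments of every fixed order. Hence each fixed moment norm of $\partial_r^j\Theta$ is $O(\Delta^{1/2-j})=O(B^{-j})$. The product rule and Hölder's inequality give
$$\|\partial_r^{2p+1}\psi(t,r)\|=O(B^{-2p-1}).$$

Only $O(B)$ sites contribute. By Taylor's theorem and the choice of the $c_j$, the residual $(H_0+ic_0\partial_r)\psi$ has norm $O(B^{-2p})$. By Duhamel's formula, the true final state is within $O(TB^{-2p})$ of $\psi(T,\cdot)$.

At site $c_0T$ the whole circuit has been applied, and
$$\Theta(T,c_0T)=\sum_l\omega_l(x_l-x_{0,l})+\sum_{a,l}g_{a,l}\vartheta_l .$$
These are exactly the required phases. Let $O$ be the projector onto this site, times the Pauli $Z$ of the test qubit, times $C/(B\chi_B(0))^2=\Theta(1/B)$. Then $\|O\|\le1$, and $F-F_*$ is negligible on $\|u\|_2\le2$.

On this ball, the second derivatives of $F$ and $F_*$ are bounded by a power of $T$ whose exponent does not depend on $p$. A finite difference then shows that $\nabla F-\nabla F_*$ is negligible on $\|u\|_2\le1$. ∎

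## C The proof of Lemma 4.1

On each cell, expand the gradient in the constant function and the $\pm1$-valued Haar functions. By the Lipschitz bound in Section 2.1, it suffices to estimate $O(\log T)$ levels, with error $\tau/O(\log T)$ in each coefficient.

Fix one level. We assign a Hermitian perturbation $K_j(t)$ to each of its functions on the chosen cells.

- For the constant function on a cell $I$, take $K_j=\mathbf 1_I\,\mu/\sqrt n$.
- For a Haar function with support length $\delta\le1$ and compactly supported primitive $\Psi_j$, take $K_j=-\Psi_j\,i[H_0,\mu]/(\delta\sqrt n)$.

By (1) and integration by parts, the first-order response of $F$ to subtracting $K_j$ from the Hamiltonian is the desired coefficient divided by $\sqrt n$. The $K_j$ have disjoint time supports and norm at most $1/\sqrt n$. The numbers $k_j=\int\|K_j\|\,dt$ satisfy $\sum_jk_j^2\le1$.

Let $\sigma_j$ be independent and uniform on a symmetric grid of $G$ equally spaced points spanning $[-1,1]$. For complex $z$, let $U(z)$ be the propagator of $H_0-u\mu-z\sum_j\sigma_jK_j$. Define the entire function
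$$\Phi_u(z)=\langle\psi_0|U(\bar z)^\dagger OU(z)|\psi_0\rangle .$$

For $|z|\le1$, the propagator across the support of $K_j$ is a fixed unitary times $I+z\sigma_jA_j+R_j$. Here $A_j$ is fixed, $\|A_j\|\le k_j$ and $\|R_j\|\le k_j^2$. Since $\mathbb E\sigma_j=0$, this factor multiplies the expected squared norm of the state by at most $1+O(k_j^2)$. Consequently $\mathbb E\|U(z)\psi_0\|^2=O(1)$, and $\mathbb E|\Phi_u(z)|=O(1)$ on the unit disc.

Interpolate at $0,1/B,\dots,p/B$. This expresses $\Phi_u'(0)$ as a combination of the values $\Phi_u(l/B)$, with coefficients of total magnitude $O(B)$. By Cauchy's integral formula, the mean absolute error is $O(B^{-p})$.

Next let $\varrho=\|u-u'\|_1>0$. If $\varrho\le1/B$, interpolate also along $u'+s(u-u')/\varrho$, at the same nodes. For real $z$, the $j$th derivative in $s$ is at most $2^j$, as in (1). This expresses $\Phi_u(z)-\Phi_{u'}(z)$ with coefficients of total magnitude $O(B\varrho)$ and error $O(B^{-p})$. If $\varrho>1/B$, take the difference directly.

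In both cases the linear function
$$\Phi_u'(0)-\Phi_{u'}'(0)=\sum_j\sigma_jr_j$$
is a combination of $O(1)$ expectation values, up to negligible mean error. Its coefficients have total magnitude $O(B^2\min\{1,\varrho\})$. The numbers $\sqrt n\,r_j$ are the desired Haar coefficients, and $|r_j|\le4$.

Now follow Jordan's method. Prepare the uniform superposition over $\boldsymbol\sigma$ and apply the phase $\exp(\frac{iG}{10}\sum_j\sigma_jr_j)$. By Section 2.3, this takes $\widetilde O(1+GB^2\min\{1,\varrho\})$ simulations, with negligible error in the state.

The ideal state is a product over $j$, and its $j$th factor depends only on $r_j$ and $G$. An inverse Fourier transform on that factor estimates $r_j$ to within $O(1/G)$ with probability at least $3/4$. Take $G=\Theta(\sqrt n\log T/\tau)$ and the median of $O(\log T)$ repetitions. This gives the stated accuracy and cost, and the product form gives the independence statement. For $\nabla F(u)$ alone, omit the subtraction. ∎
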